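\documentclass[preprint]{elsarticle}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\Ex}[1]{\mathbb E\left\{#1\right\}}
\newcommand{\finis}{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newdefinition{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{A short proof of the time-scale approximation theorem for warped
stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Omer and Torr\'esani proved that time warping acts on the wavelet transform of
a stationary Gaussian signal as a time-scale translation, up to a remainder of
controlled variance. Their theorem assumes a wavelet with decay of order
$\alpha>2$, an integrable power spectrum with a finite moment of order
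$2(\alpha-1)/(\alpha+2)$, and a warping function whose slope lies between two
positive constants and whose second derivative is bounded.

This paper gives a short proof of that theorem, under the same hypotheses and
with the same exponents, after necessary corrections to its printed statement.
The spectral assumption makes the signal H\"older continuous in mean square,
and the remainder is then bounded by two absolute moments of the wavelet. No
oscillatory integral, frequency-dependent cut-off or optimization is involved.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{se:intro}
Many non-stationary signals are well described as stationary ones read on an
irregular clock. The sound of an engine that changes speed is one example, and
a noise source heard through a varying Doppler effect is another. In such cases
the clock is what one wants to measure. Over a short time a smooth clock is
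nearly affine, and an affine change of time only displaces the wavelet
transform in the time-scale plane. Estimation methods therefore look for that
displacement, and their justification calls for a bound on the error made in
replacing the clock by its tangent.

This point of view on deformed random signals goes back to Clerc and
Mallat~\cite{CM03}. Omer and Torr\'esani~\cite{OT17} turned it into an
approximate maximum likelihood method. Their main mathematical
result~\cite[Theorem~2]{OT17} bounds the variance of the error at every scale.
To prove it, they write the error as a sum of two random variables, and express
the variance of each as the integral of a squared oscillatory integral against
the power spectrum. For the harder of the two, the time axis is cut at a point
that depends on the frequency and the scale. The two pieces are estimated by
different inequalities, and the cut-off is optimized. This produces the
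exponent $\theta=(\alpha-1)/(\alpha+2)$, where $\alpha>2$ is the order of decay
of the wavelet.

Meynard and Torr\'esani~\cite[Theorem~1]{MT18} added amplitude modulation to
the model and obtained the same exponent, by a proof that they describe as an
extension of the one in~\cite{OT17}. The later papers~\cite{MT23,PM26} refer to
these two sources for the bound. We know of no shorter derivation. (Variants of
the estimate are announced in~\cite{OT17} for the thesis~\cite{O15}; we have not
consulted that thesis, nor the supplement to~\cite{MT18}.)

The proof given here takes the mean square \emph{before} integrating in time. A
stationary signal of finite variance is a curve on a sphere of $L^2(\Omega)$.
If its spectrum has a finite moment of order $2\theta$, with $0<\theta\le1$,
this curve is $\theta$-H\"older. At distance $h$ from the point of tangency, a
clock with bounded second derivative differs from its tangent by $O(h^2)$, so
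the two readings of the curve differ by $O(|h|^{2\theta})$. It only remains to
integrate powers of $|h|$ against the modulus of the wavelet. The frequency
variable disappears after the first line, and with it the oscillatory integrals,
the cut-off and the optimization.

The ingredients are classical. The link between spectral moments and mean square
regularity belongs to the basic theory of stationary processes~\cite{CL67}.
Wavelet coefficients of H\"older functions are routinely bounded by absolute
moments of the wavelet~\cite[Section~2.9]{D92}, and Daubechies, Lu and
Wu~\cite{DLW11} treat deterministic modulated tones in this way after freezing
the amplitude and linearizing the phase. Estimating a deformation on the signal
itself, before any transform is applied, is the decoupling principle of
Wiatowski and B\"olcskei~\cite{WB18}; see~\cite[Section~3]{GT26} for signals of
fractional regularity.

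Section~\ref{se:back} fixes the notations. Section~\ref{se:modul} states the
companion result of~\cite{OT17} on frequency modulation, and
Section~\ref{se:warp} states the time warping theorem, together with the
corrections that its printed form requires. Both theorems keep their original
numbers. Section~\ref{se:proofs} contains the proofs, and
Section~\ref{se:concl} concludes.

The two theorems are due to Omer and Torr\'esani, and our contribution is the
proof of the second one, in Section~\ref{prf:warp}. The first one already has a
short proof in~\cite{OT17}, which we only streamline so that both deformations
are covered. No result of~\cite{OT17} is assumed.

\section{Notations and background}
\label{se:back}
All random variables are complex and centered, and
$\|U\|=\Ex{|U|^2}^{1/2}$ is the norm of $L^2(\Omega)$. The Fourier transform is
$\hat\varphi(\nu)=\int\varphi(t)e^{-2i\pi\nu t}dt$, and integrals run over
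$\RR$. Integrals of random functions are taken in $L^2(\Omega)$, so that
\begin{equation}
\label{eq:triangle}
\Big\|\int F(v)\,dv\Big\|\le\int\|F(v)\|\,dv\ .
\end{equation}

\subsection{Random signal models}
\label{sub:models}
A stationary signal $X$ with power spectrum $\cS_X\in L^1(\RR)$ is a continuous
curve $t\mapsto X(t)$ in $L^2(\Omega)$ with covariance
$\mathbb E\{X(t)\overline{X(t')}\}=\int e^{2i\pi\nu(t-t')}\cS_X(\nu)d\nu$. Thus
$\|X(t)\|$ is a constant $\sigma_X$, and
\begin{equation}
\label{eq:increments}
\|X(t)-X(t')\|^2=4\int\sin^2\big(\pi\nu(t-t')\big)\,\cS_X(\nu)\,d\nu\ .
\end{equation}
Let $\cH$ be the closed complex linear span of the $X(t)$. If $X$ is circular
Gaussian, so is every finite family in $\cH$, because this property survives
linear maps and mean square limits.

\begin{remark}
\label{rem:generalized}
In~\cite{OT17}, $X$ is a generalized process, given by its measurements
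$\langle X,\varphi\rangle$ on Schwartz functions, with
$\|\langle X,\varphi\rangle\|^2=\int|\hat\varphi|^2\cS_X$. For
$\cS_X\in L^1(\RR)$ this is no more general. Indeed,
$\overline{\hat\varphi}\mapsto\langle X,\varphi\rangle$ extends by density to a
linear isometry $J$ from $L^2(\cS_X d\nu)$ onto the closed span of the
measurements. The curve $X(t)=J(\nu\mapsto e^{2i\pi\nu t})$ has the covariance
above, and $\int X(t)\overline{\varphi(t)}dt=\langle X,\varphi\rangle$.
\end{remark}

\subsection{Gabor and wavelet transforms}
Let $a$ and $b$ be divisors of an integer $L$, let $I^c$ be the set of integers
in $(-L/2,L/2]$, and let $g$ be a window indexed by $I^c$. The Gabor transform
of a discrete signal $x$ is
\begin{equation}
\label{eq:gabor}
\cG_x(m,n)=\sum_{k\in I^c}x[na+k]\,\overline{g[k]}\,e^{-2i\pi mbk/L}\ .
\end{equation}

For continuous time signals, fix a wavelet $\psi$, a scale step $q>1$ and a
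time step $a>0$. The wavelet transform at scale $q^m$ and time $u$ is the
pairing of $x$ with $q^{-m/2}\psi(q^{-m}(\cdot-u))$, that is
\begin{equation}
\label{eq:wavelet}
\cW_x(m,u)=q^{m/2}\int x(u+q^mv)\,\overline{\psi(v)}\,dv\ .
\end{equation}
In both transforms $m$ may be any real number.

\section{Deformation by modulation}
\label{se:modul}
Let $Z$ be an $L$-periodic, stationary, circular Gaussian sequence of variance
$\sigma_Z^2$, and let $N$ be an independent circular Gaussian white noise. The
observed signal is
\[
Y[t]=Z[t]\,e^{2i\pi\gamma(t)/L}+N[t]\ .
\]
We fix $n$ and take $\gamma$ real and of class $C^2$ on the period centered at
$na$. For a periodized record, this includes smoothness across the junction of
its two ends, which the proof in~\cite{OT17} also uses when it recenters its
sums. Given $T\ge0$, put
\[
\delta=\frac{\gamma'(na)}b\ ,\qquad
\mu_1=\sum_{k\in I^c,\,|k|>T}|g[k]|\ ,\qquad
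\mu_2=\sum_{k\in I^c,\,|k|\le T}k^2|g[k]|\ .
\]
Write $C_{\cG_Z}$ and $C_{\cG_N}$ for the covariances of $\cG_Z(\cdot,n)$ and
$\cG_N(\cdot,n)$.

\begin{theorem}
\label{th:modul}
In this setting, let $G[m]=e^{2i\pi\gamma(na)/L}\cG_Z(m-\delta,n)+\cG_N(m,n)$.
\begin{enumerate}
\item The remainder $R[m]=\cG_Y(m,n)-G[m]$ satisfies, for all $m,m'$,
\[
\left|\Ex{R[m]\overline{R[m']}}\right|\le
\sigma_Z^2\Big(2\mu_1+\frac{\pi}{L}\|\gamma''\|_\infty\,\mu_2\Big)^2\ .
\]
\item The vector $G$ is circular Gaussian, and its covariance is
$C_{\cG_Z}(m-\delta,m'-\delta)+C_{\cG_N}(m,m')$.
\end{enumerate}
\end{theorem}
\noindent\underline{\it Proof:} See Section~\ref{prf:modul}.\finis

\medskip
The statement in~\cite{OT17} corresponds to
$T=(L/(\pi\|\gamma''\|_\infty))^{1/2}$, and has the larger constant $\pi e$ in
place of $\pi$.

\section{Time warping}
\label{se:warp}
Let $\gamma\in C^2(\RR)$ be a warping function such that
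\begin{equation}
\label{eq:control}
0<c_\gamma\le\gamma'\le C_\gamma<\infty\ ,\qquad
\kappa:=\|\gamma''\|_\infty<\infty\ .
\end{equation}
The observed signal is now
\begin{equation}
\label{eq:model}
Y(t)=\sqrt{\gamma'(t)}\,X(\gamma(t))+N(t)\ ,
\end{equation}
with $X$ stationary and $N$ a white noise. The remainder $\epsilon_{mn}$ is
defined by
\begin{equation}
\label{eq:remainder}
\cW_Y(m,na)=\cW_X\big(m+\log_q\gamma'(na),\,\gamma(na)\big)
+\cW_N(m,na)+\epsilon_{mn}\ .
\end{equation}

\begin{theorem}
\label{th:warp}
Suppose that $|\psi(t)|\le(1+|t|^\alpha)^{-1}$ for some $\alpha>2$, and put
$\theta=(\alpha-1)/(\alpha+2)$. Suppose that $\gamma$
satisfies~\eqref{eq:control}, and that $X$ is stationary and circular Gaussian,
with $\cS_X\in L^1(\RR)$ and
\[
\rho_X:=\int|\nu|^{2\theta}\cS_X(\nu)\,d\nu<\infty\ .
\]
Then the $\epsilon_{mn}$ are jointly circular Gaussian, and for all $m$ and $n$
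\begin{equation}
\label{eq:main}
\Ex{|\epsilon_{mn}|^2}^{1/2}\le
K_0\,\sigma_X\,\kappa\,q^{3m/2}
+K_1\sqrt{\rho_X}\;\kappa^{\theta}\,q^{(2\theta+1/2)m}\ ,
\end{equation}
where
\[
K_0=\frac{\alpha}{2(\alpha-2)\sqrt{c_\gamma}}\ ,\qquad
K_1=\frac{4(\alpha+2)^2}{3\alpha(\alpha-1)}
\Big(\frac\pi2\Big)^{\theta}\sqrt{C_\gamma}\ .
\]
\end{theorem}
\noindent\underline{\it Proof:} See Section~\ref{prf:warp}.\finis

\medskip
Since $2\theta=2-6/(\alpha+2)$, the moment $\rho_X$ is the one used
in~\cite{OT17}. For $\kappa>0$, squaring~\eqref{eq:main} puts it in the form
chosen there:
\begin{equation}
\label{eq:squared}
\Ex{|\epsilon_{mn}|^2}\le\kappa^2q^{3m}
\Big(K_0\sigma_X+K_1\,\kappa^{-\frac3{\alpha+2}}\,
q^{m}q^{-\frac{6m}{\alpha+2}}\sqrt{\rho_X}\Big)^2\ .
\end{equation}

\begin{remark}
\label{rem:misprints}
The statement in the arXiv version of~\cite{OT17} has been corrected as follows.
That version counts the noise term of~\eqref{eq:remainder} twice, and prints
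$\gamma'(na)$ for the time $\gamma(na)$; the remainder estimated in its proof is
the one above. It also omits the outer square in~\eqref{eq:squared}, and names
only $\alpha$ as a parameter of $K_0$ and $K_1$, although its proof carries the
factors $1/\sqrt{\gamma'}$ and $\sqrt{\gamma'(na)}$. The square and the
dependence on $c_\gamma,C_\gamma$ are both present in~\cite[Theorem~1]{MT18}.
Section~\ref{sub:constants} shows that the bound is false without them.
\end{remark}

\begin{remark}
\label{rem:constant}
The statement in~\cite{OT17} leaves the constants unspecified. The value of
$K_1$ that can be read from its proof is
$\frac4{3\theta}(\pi/2)^\theta\sqrt{C_\gamma}$. Ours is larger by the factor
$1+2/\alpha$, which is less than $2$.
\end{remark}

\section{Proofs of the main results}
\label{se:proofs}
Both proofs use Taylor's inequality at the point $u=na$:
\begin{equation}
\label{eq:taylor}
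|\gamma(u+h)-\gamma(u)-\gamma'(u)h|\le\tfrac12\|\gamma''\|_\infty\,h^2\ .
\end{equation}

\subsection{Proof of Theorem~\ref{th:modul}}
\label{prf:modul}
By~\eqref{eq:gabor},
\[
R[m]=\sum_{k\in I^c}Z[u+k]
\Big(e^{2i\pi\gamma(u+k)/L}-e^{2i\pi(\gamma(u)+\gamma'(u)k)/L}\Big)
\overline{g[k]}\,e^{-2i\pi mbk/L}\ .
\]
The parenthesis has modulus at most $\min(2,\pi\|\gamma''\|_\infty k^2/L)$,
by~\eqref{eq:taylor}. The triangle inequality gives
$\|R[m]\|\le\sigma_Z(2\mu_1+\pi\|\gamma''\|_\infty\mu_2/L)$, and the first claim
follows by Cauchy--Schwarz. For the second, $G$ is the sum of a linear image of
$Z$ and a linear image of $N$. These are independent and circular Gaussian, so
their covariances add, and the unimodular factor $e^{2i\pi\gamma(u)/L}$ drops
out.\finis

\subsection{Proof of Theorem~\ref{th:warp}}
\label{prf:warp}
As $0<\theta\le1$, we have $|\sin x|\le|x|^\theta$, and~\eqref{eq:increments}
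shows that $X$ is a H\"older curve:
\begin{equation}
\label{eq:holder}
\|X(t)-X(t')\|\le2\sqrt{\rho_X}\;|\pi(t-t')|^{\theta}\ .
\end{equation}
Put $s=q^m$ and $\lambda=\gamma'(u)$. Inserting~\eqref{eq:wavelet}
and~\eqref{eq:model} in~\eqref{eq:remainder} gives
\begin{equation}
\label{eq:eps}
\begin{gathered}
\epsilon_{mn}=\sqrt s\int\Delta(sv)\,\overline{\psi(v)}\,dv\ ,\\
\Delta(h)=\sqrt{\gamma'(u+h)}\,X\big(\gamma(u+h)\big)
-\sqrt\lambda\,X\big(\gamma(u)+\lambda h\big)\ .
\end{gathered}
\end{equation}
Hence the $\epsilon_{mn}$ lie in $\cH$ and are jointly circular Gaussian. The
derivative of $\sqrt{\gamma'}$ is bounded by $\kappa/(2\sqrt{c_\gamma})$.
Together with~\eqref{eq:taylor} and~\eqref{eq:holder}, this yields
\begin{align}
\|\Delta(h)\|
&\le\sigma_X\big|\sqrt{\gamma'(u+h)}-\sqrt\lambda\big|
+\sqrt\lambda\,\big\|X(\gamma(u+h))-X(\gamma(u)+\lambda h)\big\|\notag\\
&\le\frac{\sigma_X\kappa}{2\sqrt{c_\gamma}}\,|h|
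+2\sqrt{C_\gamma\rho_X}\Big(\frac{\pi\kappa}2\Big)^{\theta}|h|^{2\theta}\ .
\label{eq:pointwise}
\end{align}
Both powers $p=1$ and $p=2\theta$ are smaller than $\alpha-1$, and for such
powers
\[
\int|v|^p|\psi(v)|\,dv\le\int|v|^p\min(1,|v|^{-\alpha})\,dv
=\frac{2\alpha}{(p+1)(\alpha-1-p)}=:M_p\ .
\]
Applying~\eqref{eq:triangle} to~\eqref{eq:eps}, we obtain
\begin{equation}
\label{eq:general}
\|\epsilon_{mn}\|\le\frac{\sigma_X\kappa}{2\sqrt{c_\gamma}}\,M_1\,s^{3/2}
+2\sqrt{C_\gamma\rho_X}\Big(\frac{\pi\kappa}2\Big)^{\theta}
M_{2\theta}\,s^{2\theta+1/2}\ .
\end{equation}
Since $M_1=\frac{\alpha}{\alpha-2}$ and
$M_{2\theta}=\frac{2(\alpha+2)^2}{3\alpha(\alpha-1)}$, this
is~\eqref{eq:main}.\finis

\subsection{Justification of Remark~\ref{rem:misprints}}
\label{sub:constants}
This section plays no part in the proofs above. It shows that the corrections
to the bound cannot be avoided.

Take $m=n=0$, and let $r(\nu)$ be the value of the integral in~\eqref{eq:eps}
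when $X(t)$ is replaced by $e^{2i\pi\nu t}$. The function $r$ is bounded and
continuous, and $\|\epsilon_{00}\|^2=\int|r|^2\cS_X$ by Fubini's theorem. Let
$\cS_X$ be the uniform probability density on an interval shrinking to $\nu$.
Then any constants for which~\eqref{eq:main} holds must satisfy
\begin{equation}
\label{eq:test}
|r(\nu)|\le K_0\kappa+K_1\kappa^\theta|\nu|^\theta\ .
\end{equation}

Fix a nonzero analytic Schwartz wavelet $\psi_0$ with the required decay. Let
$\gamma_0(t)=t+\eta\varphi(t)$, where $\varphi$ is real, smooth and compactly
supported away from $0$, and set
\[
A=\int\big(\sqrt{\gamma_0'(t)}-1\big)\overline{\psi_0(t)}\,dt\ ,\qquad
B=\int\big(e^{2i\pi\gamma_0(t)}-e^{2i\pi t}\big)\overline{\psi_0(t)}\,dt\ .
\]
The derivatives of $A$ and $B$ at $\eta=0$ are
$\frac12\int\varphi'\overline{\psi_0}$ and
$2i\pi\int\varphi\,e^{2i\pi t}\overline{\psi_0}$. Neither linear form in
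$\varphi$ vanishes identically, so some $\varphi$ lies outside both kernels. Fix
such a $\varphi$, and then $\eta>0$ so small that $\gamma_0'\ge1/2$ and
$AB\ne0$.

For $\gamma=c\gamma_0$ with $c>0$, $\psi=\psi_0$ and $\nu=0$,
inequality~\eqref{eq:test} reads
$\sqrt c\,|A|\le K_0\,c\,\|\gamma_0''\|_\infty$. Letting $c\to0$ shows that
$K_0$ must depend on $c_\gamma$.

For $\gamma(t)=\gamma_0(t)+ct$, $\psi(t)=e^{2i\pi ct}\psi_0(t)$ and $\nu=1$, we
have $r(1)/\sqrt c\to B$ as $c\to\infty$. Meanwhile $\kappa$ is fixed and
$\gamma'\ge1/2$, so the constants must also depend on $C_\gamma$.

Finally, these examples provide signals with $\epsilon_{00}\ne0$. Multiplying
such a signal by a large $c$ multiplies $\Ex{|\epsilon_{00}|^2}$ by $c^2$, and
the parenthesis in~\eqref{eq:squared} by $c$ only. The outer square is
therefore needed.\finis

\section{Discussion and conclusions}
\label{se:concl}
In Section~\ref{prf:warp} the three hypotheses act separately. The spectrum
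gives the H\"older bound, the warping function gives the pointwise
bound~\eqref{eq:pointwise}, and the wavelet contributes two moments. The
frequency-dependent cut-off of the original proof improves only the numerical
value of $K_1$, by the factor recorded in Remark~\ref{rem:constant}.

The particular exponent $(\alpha-1)/(\alpha+2)$ was used only to evaluate
$M_{2\theta}$. Under the other assumptions of Theorem~\ref{th:warp},
inequality~\eqref{eq:general} holds for every $\theta\in(0,1]$ such that
$2\theta<\alpha-1$ and $\int|\nu|^{2\theta}\cS_X<\infty$. In particular, if
$\alpha>3$ and the spectrum has a finite second moment, one may take $\theta=1$.
The bound on $\|\epsilon_{mn}\|$ is then linear in $\|\gamma''\|_\infty$, with
terms of order $q^{3m/2}$ and $q^{5m/2}$. The exponents of~\eqref{eq:main}
approach these values only as $\alpha\to\infty$.

Gaussianity was needed for the law of the remainder, but not for its size. The
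weight $\sqrt{\gamma'}$ entered only through its supremum and its Lipschitz
constant, so amplitude modulation requires no new argument. Suppose that the
first terms on the right of~\eqref{eq:model} and~\eqref{eq:remainder} are
multiplied by $w(t)$ and $w(na)$ respectively, where $w\in C^1$ is bounded and
has a bounded derivative. The same lines bound $\|\epsilon_{mn}\|$ by
$\|w\|_\infty$ times the right-hand side of~\eqref{eq:general}, plus
$M_1\sqrt{C_\gamma}\,\sigma_X\|w'\|_\infty q^{3m/2}$. Up to the values of the
constants, this is the three-term estimate of~\cite[Theorem~1]{MT18}.

\end{document}
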